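# A Short Proof of the Optimality of Multivariate S-estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Croux, Dehon and Yadine showed that, in dimension at least two, a location S-estimator with a prescribed breakdown point can have an efficiency arbitrarily close to 100%. We give a short proof of their theorem, for the same loss functions and the same variance formula. It rests on the Cauchy–Schwarz inequality and Fatou's lemma. We assume an elliptical model whose density generator is positive and bounded, with a continuous negative derivative that satisfies a mild decay condition. These assumptions follow from the original ones. The two original conditions on the logarithm of the density are not needed.

**Keywords:** Breakdown point, Efficiency, Fatou's lemma, Multivariate Location and Scatter, S-estimator.

# 1 Introduction

S-estimators (Davies 1987, Lopuhaä 1989) are a standard tool for estimating multivariate location and scatter in the presence of outliers. From observations $x_1,\dots,x_n\in\mathbb R^p$, one selects the vector $t$ and the positive definite matrix $C$ with smallest $\det(C)$ among the solutions of

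$$\frac1n\sum_{i=1}^n\rho\Big(\sqrt{(x_i-t)^tC^{-1}(x_i-t)}\Big)=b. \tag{1.1}$$

Here $b$ is a consistency constant, and the loss function $\rho$ governs both the breakdown point and the efficiency. The usual Biweight loss, tuned to a 50% breakdown point, has a Gaussian location efficiency of about 58% in dimension two.

How much can be gained with another loss? In regression, Hössjer (1992) found that a 50% breakdown point limits the Gaussian efficiency to about 33%. For univariate scale, Croux (1994) found that there is no such limit. Croux, Dehon and Yadine (2010, 2011) carried Hössjer's construction over to multivariate location. They determined the best loss among those vanishing on $[0,a]$, and proved that for $p\ge2$ its efficiency tends to 100% as $a\downarrow0$.

Their proof studies the rejection point of the optimal score as a function of a Lagrange multiplier, and the multiplier as a function of $a$. It then expands the variance and estimates the remainder term by term. This step uses integration by parts, the equation for the rejection point, and two extra conditions on the log-density.

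In this paper we avoid the remainder altogether. The variance of the optimal score is inversely proportional to its squared norm, and that same norm bounds the multiplier. If the norm stayed below that of the likelihood score by a fixed margin, the multiplier would tend to zero, and Fatou's lemma would give a contradiction. The rejection point never enters, no monotonicity in $a$ is needed, and the two extra conditions disappear.

Several ingredients are borrowed, and we prove them again where they are used. The linear form of the breakdown constraint, the shape of the optimal score and the monotonicity argument that determines the multiplier go back to Hössjer (1992). Identity (2.7) below and the use of $\int_0^1x^{1-p}dx=\infty$ are in Croux et al. (2010). Bounding an asymptotic variance by Cauchy–Schwarz is classical (Huber and Ronchetti 2009, Chapter 4), and Feng et al. (2024, Theorem 2) have an analogue of (2.8) for convex losses. Our contribution is the lower bound in Proposition 1 and its combination with Fatou's lemma. We know of no proof other than that of Croux et al. Our comparisons refer to their 2010 text; we have not seen its accompanying technical note or the full journal version.

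Section 2 introduces the notations and the optimal scores. Section 3 contains the main theorem, Section 4 gives examples, and Section 5 treats the scatter matrix. The preliminary results are proved in Appendix A and the main theorem in Appendix B.

# 2 Notations and preliminaries

By affine equivariance we may take the model to be spherical. Let $X$ have density $g(|x|^2)$ on $\mathbb R^p$. The distribution function $G$ of $Y=|X|$ has density $c_pw$, where

$$w(x)=g(x^2)x^{p-1},\qquad c_p=2\pi^{p/2}/\Gamma(p/2).$$

We impose one condition on the model and one on the loss.

**(G)** On $(0,\infty)$ the function $g$ is positive, bounded and continuously differentiable, with $g'<0$. Moreover, $x^pg'(x^2)\to0$ as $x\to\infty$.

**(A)** We have $\rho(x)=\int_0^x\psi$, where the score $\psi\ge0$ is bounded, has bounded support, and is not almost everywhere zero.

Fix a breakdown level $0<\varepsilon\le1/2$, and put

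$$G_\varepsilon=G-(1-\varepsilon),\qquad m=G^{-1}(1-\varepsilon),\qquad q=\frac{G_\varepsilon}{w},\qquad \Lambda(x)=-\frac{2xg'(x^2)}{g(x^2)}. \tag{2.1}$$

The likelihood score $\Lambda$ is positive. The function $q$ is negative on $(0,m)$ and positive on $(m,\infty)$.

Condition (G) follows from conditions (B1) and (B2) of Croux et al. (2010). Their (B1) says that $g$ is positive and bounded with $g'<0$. Their (B2) includes the requirement that, for every $k>0$,

$$h_k(x)=2x^pg'(x^2)+kG_\varepsilon(x) \tag{2.2}$$

is continuous, has a single zero, and is positive to the right of it. Then $g'$ is continuous, and for every $k>0$ we have $0<-2x^pg'(x^2)<k$ for all large $x$. This gives (G).

For functions on $(0,\infty)$, write

$$\langle u,v\rangle=\int_0^\infty u\,v\,w\,dx,\qquad \|u\|^2=\langle u,u\rangle .$$

In this notation, the breakdown point and the asymptotic variance of the location S-estimator (Davies 1987, Lopuhaä 1989) are

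$$\varepsilon^*(\psi)=\min\Big(\frac{E\rho(Y)}{\rho(\infty)},\,1-\frac{E\rho(Y)}{\rho(\infty)}\Big), \tag{2.3}$$

$$ASV(\psi)=\frac{p}{c_p}\,\frac{\|\psi\|^2}{\langle\psi,\Lambda\rangle^2}. \tag{2.4}$$

These are formulas (2.3) and (2.4) of Croux et al. (2010), whose $A(\psi,H)$ and $B(\psi,H)$ equal $\|\psi\|^2$ and $-\langle\psi,\Lambda\rangle/2$. As in that paper, the formulas are adopted for every score satisfying (A), smooth or not, and all results are statements about these two quantities. The benchmark is the maximum likelihood variance $ASV(\Lambda)=p/(c_p\|\Lambda\|^2)$, read as zero if $\|\Lambda\|=\infty$.

Fubini's theorem gives $E\rho(Y)=\int_0^\infty\psi\,(1-G)\,dx$, so that

$$\langle\psi,q\rangle=\int_0^\infty\psi\,G_\varepsilon\,dx=\varepsilon\rho(\infty)-E\rho(Y). \tag{2.5}$$

Hence $\langle\psi,q\rangle=0$ implies $\varepsilon^*(\psi)=\varepsilon$, and $\varepsilon^*(\psi)\ge\varepsilon$ implies $\langle\psi,q\rangle\le0$.

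The scores studied by Croux et al. are defined by the next lemma, where $u_+=\max(u,0)$.

**Lemma 1.** *Assume (G), and let $0<a<m$. For every $k>0$ the function*

$$\psi_{a,k}=(\Lambda-kq)_+\,\mathbf 1_{[a,\infty)} \tag{2.6}$$

*satisfies (A). There is exactly one $k=k_a>0$ for which $\langle\psi_{a,k},q\rangle=0$.*

Write $\psi_a=\psi_{a,k_a}$. This is their score $\psi_{\varepsilon,a}$, and its breakdown point is $\varepsilon$. Integrating the pointwise identity $\psi_a^2=\psi_a(\Lambda-k_aq)$ against $w$ gives

$$\|\psi_a\|^2=\langle\psi_a,\Lambda\rangle, \tag{2.7}$$

and therefore

$$ASV(\psi_a)=\frac{p}{c_p\|\psi_a\|^2}. \tag{2.8}$$

The following result, due to Croux et al. under their conditions, explains why $\psi_a$ is called optimal. The main theorem does not depend on it.

**Theorem 1.** *Assume (G), and let $0<\varepsilon\le1/2$ and $0<a<m$. If $\psi$ satisfies (A), vanishes on $(0,a)$, and has $\varepsilon^*(\psi)\ge\varepsilon$, then $ASV(\psi)\ge ASV(\psi_a)$. Equality holds exactly when $\psi$ is almost everywhere a positive multiple of $\psi_a$.*

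# 3 Efficiency of the Optimal S-estimators of Location

By (2.8), we have to show that $\|\psi_a\|\to\|\Lambda\|$. All we need to know about this norm is contained in two inequalities.

**Proposition 1.** *Under (G), for $0<a<m$,*

$$k_a^2\int_a^mq^2w\,dx\;\le\;\|\psi_a\|^2\;\le\;\|\Lambda\|^2. \tag{3.1}$$

For $p\ge2$ the integral on the left diverges as $a\downarrow0$. Bounded norms therefore force $k_a\to0$, and hence $\psi_a\to\Lambda$ pointwise. The peak of $\psi_a$ near $a$ needs no separate estimate: (3.1) already bounds the norm from above, and Fatou's lemma bounds it from below. This yields the main theorem.

**Theorem 2.** *Let $p\ge2$ and $0<\varepsilon\le1/2$, and assume (G). Then the scores $\psi_a$, all of which have breakdown point $\varepsilon$, satisfy*

$$ASV(\psi_a)\longrightarrow ASV(\Lambda)\qquad\text{as }a\downarrow0 .$$

When $\|\Lambda\|<\infty$, so that the efficiency is defined, this reads

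$$\mathrm{Eff}(\psi_a)=\frac{ASV(\Lambda)}{ASV(\psi_a)}=\frac{\|\psi_a\|^2}{\|\Lambda\|^2}\longrightarrow1. \tag{3.2}$$

Since (B1) and (B2) imply (G), our statement contains Theorem 2 of Croux et al. (2010). Their remaining assumptions can be dropped. These are (B3), that $\int_0^\infty\Lambda\,dx=\infty$; (C1), that $x^pg'(x^2)\ln g(x^2)\to0$ at infinity; and (C2), that $E\ln g(Y^2)$ exists.

# 4 Illustrations

At the normal model, $g(y)=(2\pi)^{-p/2}e^{-y/2}$ satisfies (G). Here $\Lambda(x)=x$ and $c_p\|\Lambda\|^2=p$, so the efficiency in (3.2) is simply $E[\psi_a(Y)^2]/p$. At the multivariate $t$ model with $\nu>0$ degrees of freedom, $x^pg'(x^2)$ is of order $x^{-\nu-2}$, and (G) holds again.

For a model outside the original assumptions, take $g(y)$ proportional to $(y+e)^{-p/2}\{\ln(y+e)\}^{-2}$. Condition (G) holds, and $\Lambda$ is bounded, so (3.2) applies for $p\ge2$. However, $-w(x)\ln g(x^2)$ is of exact order $1/(x\ln x)$ at infinity, so the expectation in (C2) diverges.

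# 5 Discussion

The same proof covers the scatter matrix. For $p\ge2$, the asymptotic variance of an off-diagonal element is given, up to a constant factor, by (2.4) with $w$ replaced by $\tilde w(x)=x^2w(x)$ (Croux et al. 2010, Section 5). Keep $G$ and $\Lambda$ as before, and replace $q$ by $G_\varepsilon/\tilde w$. Our arguments use only three properties of the weight in the inner product:

- it is positive and continuous;
- its reciprocal is not integrable at zero;
- its product with $\Lambda$ tends to zero at infinity.

Lemma 1 and Theorems 1 and 2 thus hold for scatter under (G) and the condition $x^2\Lambda(x)w(x)\to0$.

This last condition also follows from (B1) and (B2), so nothing is lost with respect to the original statement. Indeed, let $u=\Lambda w/G_\varepsilon$ on $(m,\infty)$. With $k=u(x)$, the function (2.2) vanishes at $x$ and is therefore positive beyond $x$. This says that $u$ is decreasing. Next, $xu(x)$ is integrable at infinity, because

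$$\int_m^Rx\Lambda w\,dx=-\int_m^Rx^p\,\frac{d}{dx}g(x^2)\,dx\le m^pg(m^2)+p/c_p .$$

Consequently $\tfrac38x^2u(x)\le\int_{x/2}^xt\,u(t)\,dt\to0$, as required.

Finally, under (G) a single loss serves for both location and scatter, provided that $\int\Lambda^2w\,dx$ and $\int\Lambda^2\tilde w\,dx$ are finite. For the location scores, (2.7) and Theorem 2 give $\|\psi_a-\Lambda\|^2=\|\Lambda\|^2-\|\psi_a\|^2\to0$. Since $0\le\psi_a\le\Lambda$ on $(m,\infty)$, for every $R>m$ we have

$$\int_0^\infty(\psi_a-\Lambda)^2\tilde w\,dx\le R^2\|\psi_a-\Lambda\|^2+\int_R^\infty\Lambda^2\tilde w\,dx .$$

Letting $a\downarrow0$ and then $R\to\infty$ shows that $\psi_a\to\Lambda$ in the scatter norm as well. Both efficiencies then tend to 100%.

# A Appendix

Here we check that the scores of Section 2 are well defined and optimal.

*Proof of Lemma 1.* The function $\Lambda-kq=(\Lambda w-kG_\varepsilon)/w$ is continuous on $[a,\infty)$ and positive on $[a,m]$. It is negative for large $x$, because $\Lambda w=-2x^pg'(x^2)\to0$ while $G_\varepsilon\to\varepsilon$. So $\psi_{a,k}$ satisfies (A).

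Splitting the integral at $m$, the equation $\langle\psi_{a,k},q\rangle=0$ becomes

$$\int_a^m(\Lambda+k|q|)\,|G_\varepsilon|\,dx=\int_m^\infty(\Lambda-kq)_+\,G_\varepsilon\,dx. \tag{A.1}$$

The left side is an affine function of $k$ with positive slope. For $k>0$ the right side is finite, nonincreasing and, by dominated convergence, continuous. As $k\downarrow0$ it tends to $\int_m^\infty\Lambda G_\varepsilon\,dx$ by monotone convergence. This limit is infinite, since $G_\varepsilon\to\varepsilon$ and

$$\int_m^R\Lambda\,dx=\ln g(m^2)-\ln g(R^2)\longrightarrow\infty\qquad(R\to\infty).$$

Here $g(R^2)\to0$ because $g$ is decreasing and $g(|x|^2)$ is integrable over $\mathbb R^p$. The two sides of (A.1) therefore agree for exactly one $k>0$. □

*Proof of Theorem 1.* On $[a,\infty)$ we have $\Lambda\le\psi_a+k_aq$, and (2.5) gives $\langle\psi,q\rangle\le0$. Hence

$$0<\langle\psi,\Lambda\rangle\le\langle\psi,\psi_a\rangle\le\|\psi\|\,\|\psi_a\| .$$

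By (2.4) and (2.8), this yields $ASV(\psi)\ge ASV(\psi_a)$. Equality forces equality in Cauchy–Schwarz, so that $\psi$ is almost everywhere a positive multiple of $\psi_a$. Conversely, (2.4) is the same for all such multiples. □

# B Appendix

Here we prove the results of Section 3.

*Proof of Proposition 1.* On $[a,m]$ we have $\psi_a=\Lambda+k_a|q|\ge k_a|q|$, which gives the first inequality. By (2.7) and Cauchy–Schwarz, $\|\psi_a\|^2\le\|\psi_a\|\,\|\Lambda\|$. Since $0<\|\psi_a\|<\infty$, the second follows. □

*Proof of Theorem 2.* By (2.8), it suffices to prove $\|\psi_a\|\to\|\Lambda\|$, where $\|\Lambda\|=\infty$ is allowed. Suppose this fails. As $\|\psi_a\|\le\|\Lambda\|$, there are a number $M$ and a sequence $a_n\downarrow0$ with

$$\|\psi_{a_n}\|\le M<\|\Lambda\|\qquad\text{for all }n.$$

Since $g$ is bounded, $G_\varepsilon(0)=\varepsilon-1\ne0$ and $p\ge2$,

$$\int_0^mq^2w\,dx=\int_0^m\frac{G_\varepsilon(x)^2}{g(x^2)\,x^{p-1}}\,dx=\infty .$$

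The first inequality in (3.1) now forces $k_{a_n}\to0$. By (2.6), $\psi_{a_n}(x)\to\Lambda(x)$ for every $x>0$, and Fatou's lemma gives

$$\|\Lambda\|^2\le\liminf_{n\to\infty}\|\psi_{a_n}\|^2\le M^2,$$

a contradiction. □
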